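# Hardness and approximation of emissions-minimising traffic assignment with a single origin–destination pair

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traffic assignment; Emissions; Non-monotonic cost functions; Hardness of approximation; Label cover

## Abstract

Vehicle emissions per kilometre are a u-shaped function of speed, so emission costs in Traffic Assignment (TA) are not monotonic in arc flow. Minimising total emissions is known to be strongly NP-hard when there are many origin–destination (OD) pairs. We study how well the minimum can be approximated for the standard quartic travel-time function and a fixed u-shaped emissions function of the usual four-term form. Let $\rho>1$ be the emission rate at the highest free-flow speed divided by the minimum emission rate. We prove that approximation within any factor below $\rho$ is NP-hard, even for a single OD pair in an acyclic network with unit arc lengths, one free-flow speed and two capacity values. The same bound holds for many OD pairs with identical demands and identical arcs. Under an explicit condition on the coefficients of the emissions function, a linear program attains the factor $\rho$, which is then the exact approximation threshold. When there is a single OD pair and all arcs are identical, the problem remains NP-hard to approximate within some constant factor, but under the same condition a factor below $\rho$ is attainable.

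## 1. Introduction

Static TA is used to estimate how far vehicle emissions could be lowered by changing the routes that drivers take. On a fast road, moderate congestion brings speeds closer to the emission-minimising speed, whereas heavy congestion pushes them far below it. The emissions per vehicle therefore first fall and then rise with flow, and total emissions are not a convex function of the traffic pattern.

One response is to impose speed limits that remove the decreasing part of the cost function (Raith et al., 2016; Patil, 2016). Tidswell et al. (2021) treat the system-optimal emissions problem without such limits, called SO-E. Their Theorem 4 states that SO-E is strongly NP-hard on directed acyclic graphs (DAGs) with identical arcs and identical demands. Their reduction uses one OD pair for each variable and each clause of a formula, and it concerns exact optimisation. It does not say how close to the minimum an efficient method can get, or whether the difficulty depends on having many OD pairs.

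We answer both questions for the same travel-time and emissions functions. Fix a u-shaped emissions function and a highest free-flow speed, and let $\rho>1$ be the ratio between the emission rate at that speed and the minimum rate. Our main result, Theorem 1, is that SO-E is NP-hard to approximate within any factor below $\rho$. This holds under all the restrictions of Tidswell et al. (2021). It also holds for a *single* OD pair if two values of arc capacity are allowed. Under a condition on the coefficients that makes the speed-limited problem convex, Theorem 2 attains the factor $\rho$ in polynomial time. Under this condition, routing traffic as if emission-minimising speed limits were in force has the best worst-case guarantee that any polynomial-time method can have, unless P = NP.

Section 2 sets out the model and reviews related work. The hardness result is proved in Section 3 and the matching algorithm is given in Section 4. Section 5 treats networks that have both a single OD pair and identical arcs, and Section 6 closes with open questions.

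## 2. The traffic assignment model

A road network is a directed graph $\mathcal G=(\mathcal V,\mathcal A)$ with $K$ OD pairs $(s_i,t_i,d_i)$, where $t_i$ is reachable from $s_i$. A path flow $h$ is *feasible* if it distributes each demand $d_i$ over simple paths from $s_i$ to $t_i$. An arc flow $f$ is feasible if it is induced by such a path flow.

Each arc $a$ has a length $s_a$, a practical capacity $k_a$ and a free-flow speed $v_a(0)$. With the travel-time function of the Bureau of Public Roads (1964) and its standard parameters, the speed on the arc is

$$v_a(f_a)=\frac{v_a(0)}{1+0.15\,(f_a/k_a)^4}.\tag{1}$$

Note that $k_a$ is only a scale parameter, and flows may exceed it.

### 2.1. TA with emission costs

As in Song et al. (2013) and Tidswell et al. (2021), a vehicle travelling at speed $v$ emits

$$e(v)=\mathfrak a/v+\mathfrak b+\mathfrak c\,v+\mathfrak d\,v^2\tag{2}$$

per unit of distance. The arc cost and the total emissions are

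$$c_a(f_a)=s_a\,e(v_a(f_a)),\qquad C(f)=\sum_{a\in\mathcal A}f_a\,c_a(f_a).$$

The coefficients in (2) and a highest free-flow speed $v_0$ are fixed rational numbers and are not part of the input. We assume throughout that $e$ is u-shaped in the following sense.

**Property 1.** *We have $\mathfrak a>0$, $\mathfrak d\ge0$, $e(v)>0$ on $(0,v_0]$, and $e'(v_0)>0$.*

Then $e$ is strictly convex and has a unique minimiser $v^*\in(0,v_0)$. We define

$$\rho:=\frac{e(v_0)}{e(v^*)}>1,\qquad c(x):=e\!\left(\frac{v_0}{1+0.15x^4}\right).$$

An arc with free-flow speed $v_0$ has cost $s_a\,c(f_a/k_a)$. The function $c$ is positive and continuous. It decreases strictly up to the point $x^*$ at which the speed is $v^*$, and then increases strictly to infinity. Writing $c^*:=c(x^*)=e(v^*)$, we have $\rho=c(0)/c^*$.

The algorithms, but not the hardness results, need one further assumption. It holds automatically if $\mathfrak c\ge0$.

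**Property 2.** *The coefficients satisfy $245\,\mathfrak a\mathfrak d^2+\mathfrak c^3\ge0$.*

**Example 2.1.** Let $v_0=120$ km/h and consider the functions

$$80.8/v+1.16+0.00503\,v+0.000535\,v^2,\qquad 2/v-0.0449-0.000336\,v+0.0000349\,v^2,$$

which are modelled on the CO and NO$_x$ curves of Song et al. (2013). Both satisfy Properties 1 and 2. Their minimisers are about 40.8 and 32.3 km/h, and they give $\rho\approx2.39$ and $\rho\approx10.2$, respectively.

### 2.2. Literature overview on the complexity of non-convex flows

The closest earlier result is the theorem of Tidswell et al. (2021) described above. We are not aware of an inapproximability bound for SO-E, or of a hardness result for SO-E with a single OD pair.

Hardness results are known for flows with concave costs (Guisewite and Pardalos, 1990) and for buy-at-bulk network design (Andrews, 2004). They concern different cost functions and do not determine the approximability of SO-E. Paccagnan and Gairing (2024) obtain exact approximation thresholds for atomic congestion games with non-decreasing, semi-convex costs. There the difficulty comes from the indivisibility of the users, which is absent in TA.

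Even et al. (2005) and Chakrabarty et al. (2015) reduce the label cover problem to single-pair flow problems with fixed charges and hard capacities. The network of Chakrabarty et al. has two layers of costly arcs, one for each side of the label cover instance, and it is the model for one stage of our construction. Its analysis excludes concentrated flow in both layers at once. This is not enough for our purpose, because a gap close to $\rho$ requires almost *all* vehicle-kilometres to be driven on nearly empty roads.

We therefore use many layers, arranged as in the multilayered construction of Dinur et al. (2005), together with the smoothness property introduced by Khot (2002). A new difficulty is that a single commodity can choose which of the constraints between two distant layers it crosses. We overcome it by using a different label cover instance at every stage, with an error that is small compared with the degrees and label sets of all later stages.

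## 3. Hardness of approximation

We work with the following formal version of the problem.

**Definition 1** (*SO-E*).

INSTANCE: A directed graph with positive rational $s_a$, $k_a$ and $v_a(0)\le v_0$ for every arc, and $K$ OD pairs with positive rational demands.

TASK: Compute a feasible arc flow for which $C(f)$ is as small as possible.

An algorithm approximates SO-E within a given factor if it always returns a feasible flow whose cost is at most that factor times the minimum. We reduce from 3-SAT, passing through label cover.

### 3.1. Label cover with lists

A *game* $\Gamma$ consists of a simple bipartite graph $(U,W,E)$, label sets $R$ and $S$, and a map $\pi_{uw}:R\to S$ for each edge $uw\in E$. A labelling assigns labels from $R$ to $U$ and labels from $S$ to $W$. It *satisfies* $uw$ if $\pi_{uw}$ maps the label of $u$ to the label of $w$. The value $\operatorname{val}(\Gamma)$ is the largest fraction of edges satisfied by a labelling. The game is *$D$-regular* if every vertex has degree $D$, in which case $|U|=|W|$. In the repeated game $\Gamma^\nu$, vertices, edges and labels are $\nu$-tuples of those of $\Gamma$, and the maps act coordinatewise.

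We use two published results.

* **Bounded-occurrence 3-SAT** (Feige, 1998, building on Arora et al., 1998). There are a constant $\gamma>0$ and a polynomial-time map from 3-SAT formulas $\phi$ to formulas $\phi'$ in which each clause has three distinct variables and each variable occurs in exactly five clauses. If $\phi$ is satisfiable, so is $\phi'$. Otherwise, every assignment violates at least a fraction $\gamma$ of the clauses of $\phi'$.
* **Parallel repetition** (Raz, 1998). If $\operatorname{val}(\Gamma)\le1-\gamma'$ with $\gamma'>0$, then $\operatorname{val}(\Gamma^\nu)\le\omega^\nu$, where $\omega<1$ depends only on $\gamma'$, $|R|$ and $|S|$.

**Lemma 1.** *For every integer $L\ge1$ and every $\delta\in(0,1)$, there are a constant $D$, fixed label sets $R,S$, and a polynomial-time map from 3-SAT formulas $\phi$ to $D$-regular games with the following properties.*

*(i) If $\phi$ is satisfiable, some labelling satisfies every edge.*

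*(ii) If $\phi$ is unsatisfiable, then for all lists $\Lambda(w)\subseteq S$, $w\in W$, of size at most $L$ and every set $H\subseteq U\times R$,*

$$\bigl|\{(u,r,w):(u,r)\in H,\ uw\in E,\ \pi_{uw}(r)\in\Lambda(w)\}\bigr|\le\delta D\,(|H|+|U|).\tag{3}$$

**Proof.** Put $M=\lceil(L+1)/\delta\rceil$ and $T=M^2$. Following the idea of Khot (2002), we first build a game that is *smooth*: for every $u\in U$ and distinct $r,r'\in R$, at most a fraction $1/T$ of the edges $uw$ have $\pi_{uw}(r)=\pi_{uw}(r')$.

Let $U$ consist of all $T$-tuples of clauses of $\phi'$. A label chooses, separately for each entry, one of the seven satisfying assignments of that clause. A neighbour $w$ of $u$ is obtained by replacing one entry by one of its three variables. A label of $w$ gives a truth value for this variable and a satisfying assignment for each other entry. The map $\pi_{uw}$ is restriction.

Two distinct labels of $u$ differ in some entry, and they can have the same image only if that entry is replaced. Hence the game is smooth. If $\phi'$ is satisfiable, its value is 1. Otherwise, group the edges by the index of the replaced entry and by the other $T-1$ clauses. Within a group, the labels on $W$ define a truth assignment, and each violated clause has an unsatisfied edge among its three edges. The value is therefore at most $1-\gamma/3$.

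Vertices in $U$ have degree $3T$ and vertices in $W$ have degree 5. Take $3T$ copies of each vertex in $U$ and five copies of each vertex in $W$, and join all copies of adjacent vertices using the original maps. The new game is $15T$-regular and smooth. It has the same value, since its edges can be partitioned into copies of the old game and every old labelling can be copied.

Now repeat this game a constant number of times, so that its value is at most $\delta^2/(LM)$ when $\phi$ is unsatisfiable. The result is $D$-regular for a constant $D$ and satisfies (i). It is still smooth, because two distinct labels differ in some coordinate.

To prove (ii), call a pair $(u,r)$ *rich* if $\pi_{uw}(r)\in\Lambda(w)$ for more than $\delta D$ neighbours $w$. Suppose that some $u$ has $M$ rich labels. For each neighbour $w$, the number of these labels mapped into $\Lambda(w)$ is at most $L$ plus the number of unordered pairs among them with equal images. Summing over $w$ gives

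$$(L+1)D\le M\delta D<LD+\binom M2\frac DT<(L+1)D,$$

a contradiction. Thus every vertex has fewer than $M$ rich labels.

Let $n'$ be the number of vertices in $U$ with a rich label. Give each of them such a label, give each $w$ with a non-empty list a uniformly random label from $\Lambda(w)$, and label the other vertices arbitrarily. In expectation at least $n'\delta D/L$ edges are satisfied. The bound on the value gives $n'\le\delta|U|/M$, so there are at most $\delta|U|$ rich pairs. They contribute at most $\delta D|U|$ to the left-hand side of (3), and the other pairs of $H$ contribute at most $\delta D|H|$. □

### 3.2. The construction

Fix $0<\varepsilon<\rho-1$. By the continuity of $c$, we can choose rationals $\hat x\in(0,x^*]$ and $\theta\in(0,x^*/2]$, and then an integer $m\ge4$, such that

$$(m-3)m\,c(2\theta)>(\rho-\varepsilon)\bigl[(m+1)m\,c(\hat x)+(2m+4)\,c(0)\bigr].\tag{4}$$

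Since $c$ tends to infinity, there is an integer $Z\ge\hat x$ with

$$c(x)\ge(m+1)^2m\,c(0)\quad\text{for all }x\ge Z.\tag{5}$$

Given $\phi$, we construct $m$ games *in the order* $\Gamma_m,\Gamma_{m-1},\dots,\Gamma_1$. The game $\Gamma_i$ has graph $(U_i,W_i,E_i)$, label sets $R_i,S_i$, degree $D_i$, and $n_i=|U_i|=|W_i|$. It is obtained by applying Lemma 1 to $\phi$ with

$$L_i=\left\lceil\frac{mZ}{\theta}\right\rceil\prod_{l>i}D_l|R_l|,\qquad \delta_i=\frac1{mZL_i\,(1/\theta+1/\hat x)}.\tag{6}$$

By downward induction, $L_i$, $\delta_i$, $D_i$ and the label sets do not depend on $\phi$. From now on, let

$$N=\prod_{i=1}^m n_i,\qquad D=\prod_{i=1}^m D_i,\qquad d=N\hat x.$$

The network has layers $j=0,\dots,m$. The *positions* and *labels* of layer $j$ are the elements of

$$Y_j=W_1\times\dots\times W_j\times U_{j+1}\times\dots\times U_m,\qquad \Sigma_j=S_1\times\dots\times S_j\times R_{j+1}\times\dots\times R_m.$$

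A *state* is a pair $(y,\sigma)\in Y_j\times\Sigma_j$. The graph has three kinds of components.

* Each state has its own *corridor*, which is a directed path of $m$ arcs.
* Let $1\le i\le m$. For each state $(y,\sigma)$ of layer $i-1$ and each edge $y_iw\in E_i$, let $(y',\sigma')$ be the state of layer $i$ obtained by replacing $y_i$ by $w$ and $\sigma_i$ by $\pi_{y_iw}(\sigma_i)$. A *connector of stage $i$* leads from the end of the corridor of $(y,\sigma)$ to the start of the corridor of $(y',\sigma')$. It consists of $D/D_i$ internally disjoint paths of two arcs each.
* Each $y\in Y_0$ has an *entry node*, with an arc to the start of every corridor at position $y$. Each $y\in Y_m$ has an *exit node*, with an arc from the end of every corridor at position $y$.

All arcs have length 1 and free-flow speed $v_0$. We complete the graph to an instance in two ways.

**Instance $I_1$.** Add a node $s$ with arcs to all entry nodes, and a node $t$ with arcs from all exit nodes. Connector arcs have capacity $1/D$ and all other arcs have capacity 1. The only OD pair is $(s,t,d)$.

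**Instance $I_2$.** All arcs have capacity 1. Each of the $ND$ edge tuples $(u_1w_1,\dots,u_mw_m)\in E_1\times\dots\times E_m$ defines an OD pair with demand $\hat x/D$. Its origin is the entry node of $(u_1,\dots,u_m)$ and its destination is the exit node of $(w_1,\dots,w_m)$. Following the edges of the tuple from any initial label gives a path between them.

Both instances are DAGs of polynomial size with total demand $d$. Every path of an OD pair uses exactly one corridor in each layer. It has $(m+1)m$ corridor arcs and at most $2m+4$ other arcs. Put

$$B:=d\,\bigl[(m+1)m\,c(\hat x)+(2m+4)\,c(0)\bigr].$$

Suppose first that $\phi$ is satisfiable, and fix a labelling that satisfies all edges in each game. Applied coordinatewise, these labellings select one state at every position. For each edge tuple, send $\hat x/D$ units through the selected corridors at the positions

$$(w_1,\dots,w_j,u_{j+1},\dots,u_m),\qquad j=0,\dots,m,\tag{7}$$

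splitting the flow evenly within each connector. The required connectors exist because all edges are satisfied.

Every position is visited by $D$ tuples, so each selected corridor carries $\hat x$. The same holds for every used arc at an entry or exit node. A used connector of stage $i$ serves $D/D_i$ tuples, so each of its arcs carries $\hat x/D$. In both instances, therefore, $f_a/k_a\le\hat x$ on all arcs, with equality on the used corridors. Hence $C(f)\le B$.

### 3.3. Unsatisfiable formulas

Now suppose that $\phi$ is unsatisfiable. Consider a flow on paths from entry nodes to exit nodes. We call it *bounded* if its value is at most $d$, each exit node receives at most $Z$, and each connector of stage $i$ carries at most $Z/D_i$.

With respect to a bounded flow, a corridor is *heavy* if it carries at least $\theta$. A state is *live* if its corridor is heavy or a heavy corridor can be reached from it in the graph. The next two lemmas show that the average vehicle uses at most two heavy corridors, however large $m$ is.

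**Lemma 2.** *For a bounded flow and $1\le i\le m$, each position of layer $i$ has at most $L_i$ live states.*

**Proof.** Fix $y\in Y_i$. An exit node that is reachable from a corridor at $y$ agrees with $y$ in the first $i$ coordinates, and its coordinate $l>i$ is a neighbour of $y_l$. There are at most $Q=\prod_{l>i}D_l$ such exit nodes.

All flow on the corridors reachable from $y$, including those at $y$, must end at these exit nodes, wherever it started. In each layer $j\ge i$, these corridors thus carry at most $ZQ$ in total. There are at most $m$ such layers, so at most $mZQ/\theta$ of these corridors are heavy.

The first $i$ coordinates of a label do not change after layer $i$. Each of these heavy corridors is therefore reachable from at most $\prod_{l>i}|R_l|$ states at $y$. The claim follows from (6). □

**Lemma 3.** *For a bounded flow, the sum of the flows on all heavy corridors is at most $2d$.*

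**Proof.** Call a connector *critical* if it leads from a heavy corridor to the corridor of a live state. We first count the critical connectors of stage $i$.

Let $z$ be a choice of all position coordinates other than the $i$th. There are $N/n_i$ choices. Write $(z,u)\in Y_{i-1}$ and $(z,w)\in Y_i$ for the corresponding positions. Define

$$H_z=\{(u,\sigma_i):\text{the corridor of }((z,u),\sigma)\text{ is heavy}\},$$

$$\Lambda_z(w)=\{\sigma_i:\text{the state }((z,w),\sigma)\text{ is live}\}.$$

By Lemma 2, $|\Lambda_z(w)|\le L_i$. Layer $i-1$ has at most $d/\theta$ heavy corridors, so $\sum_z|H_z|\le d/\theta$.

A critical connector from the state $((z,u),\sigma)$ to the position $(z,w)$ determines a triple $(u,\sigma_i,w)$ that is counted in (3) for $H_z$ and $\Lambda_z$. Given $z$ and this triple, the connector is determined by its final state, because it leaves the other label coordinates unchanged. That state is live and has position $(z,w)$, so there are at most $L_i$ possibilities. By Lemma 1, the number of critical connectors of stage $i$ is at most

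$$L_i\sum_z\delta_iD_i\,(|H_z|+n_i)\le L_i\delta_iD_i\left(\frac d\theta+\frac d{\hat x}\right)=\frac{D_i\,d}{mZ}.$$

Each carries at most $Z/D_i$. The flows on critical connectors therefore sum to at most $d/m$ in each stage, and to at most $d$ overall.

On any path, every heavy corridor except the last heavy one is followed by a critical connector. So the number of heavy corridors on the path is at most one plus the number of critical connectors on it. Multiplying by the path flow and summing over all paths gives the bound $d+d$. □

**Theorem 1.** *Fix $e$ and $v_0$ satisfying Property 1, and let $0<\varepsilon<\rho-1$. It is NP-hard to approximate SO-E within $\rho-\varepsilon$. This holds on DAGs with polynomially bounded data in which all arcs have length 1 and free-flow speed $v_0$, under either of the following restrictions:*

*(a) there is a single OD pair and the capacities take two values;*

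*(b) all arcs have the same capacity and all OD pairs have the same demand.*

**Proof.** If $\phi$ is satisfiable, both $I_1$ and $I_2$ have a flow of cost at most $B$. By (4), it suffices to show that if $\phi$ is unsatisfiable, every feasible flow $f$ of either instance satisfies

$$C(f)\ge(m-3)m\,c(2\theta)\,d.\tag{8}$$

We may assume that $C(f)\le(m+1)m\,c(0)\,d$, since (8) is immediate otherwise. Let $h$ be a path flow inducing $f$. We claim that $h=h'+h''$, where $h'$ is bounded and $h''\ge0$ has value at most $d/(m+1)$.

In $I_1$, call an arc *overloaded* if $f_a>Zk_a$. By (5), the flows on overloaded arcs sum to at most

$$\frac{C(f)}{(m+1)^2m\,c(0)}\le\frac d{m+1}.$$

Let $h''$ be the flow on paths that contain an overloaded arc. The remaining flow $h'$ puts at most $Zk_a$ on each arc. Applied to the arcs into $t$ and to the connector arcs, this shows that $h'$ is bounded.

In $I_2$, each exit node receives exactly $\hat x\le Z$. Coordinate $i$ of a position changes only in stage $i$, so every path of an OD pair visits the positions (7). A connector of stage $i$ thus determines the $i$th edge of the tuple and one endpoint of each other edge. At most $D/D_i$ OD pairs can use it, and it carries at most $\hat x/D_i$. We can therefore take $h'=h$ and $h''=0$. This proves the claim.

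Every path uses $m+1$ corridors. Summed over all corridors, the flow of $h'$ is therefore at least $md$, and that of $h''$ is at most $d$.

We now discard two groups of corridors. The first consists of the corridors that are heavy for $h'$. By Lemma 3, their $h'$-flows sum to at most $2d$. The second consists of the other corridors on which $h''$ exceeds $\theta$. On each of them $h'$ is smaller than $h''$, so their $h'$-flows sum to at most $d$.

Each remaining corridor has total flow at most $2\theta\le x^*$, and their flows sum to at least $(m-3)d$. A unit of flow on such a corridor costs at least $m\,c(2\theta)$. This proves (8). Finally, all numbers in the instances are constants, except for $d=N\hat x$. □

The reduction also applies to user equilibria with emission costs. These are the feasible flows in which every used path minimises $\sum_{a\in p}c_a(f_a)$ among the paths $p$ of its OD pair.

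**Corollary 1.** *Under the assumptions of Theorem 1(a), it is NP-hard to approximate the lowest total emissions of a user equilibrium within $\rho-\varepsilon$.*

**Proof.** If $\phi$ is satisfiable, the flow constructed for $I_1$ has $f_a/k_a=\hat x$ on every used arc. Used arcs thus cost $c(\hat x)$, and unused arcs cost $c(0)>c(\hat x)$. All paths from $s$ to $t$ have the same number of arcs, so this flow is a user equilibrium of cost at most $B$. If $\phi$ is unsatisfiable, (8) applies to every feasible flow, and in particular to every equilibrium. □

## 4. A matching approximation algorithm

We now show that the factor $\rho$ can be attained under Property 2. The algorithm solves a piecewise-linear version of the speed-limited problem of Raith et al. (2016) and Patil (2016). The limit is used only to choose the flow, which is then evaluated without it.

Fix rational speeds $0<v_1<v^*<v_2<v_0$ with $e(v_1)<e(v_2)$. Define

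$$\bar c_a(f_a)=s_a\,e(\min\{v_a(f_a),v_1\}),\qquad \bar F_a(f_a)=f_a\,\bar c_a(f_a).$$

The function $\bar c_a$ is non-decreasing, because $e$ decreases on $(0,v_1]$.

**Lemma 4.** *Under Property 2, $\bar F_a$ is convex on $[0,\infty)$.*

**Proof.** Where $v_a(f_a)\ge v_1$, the function is linear with slope $s_ae(v_1)$. Elsewhere, write $v=v_a(f_a)$ and $\vartheta=1-v/v_a(0)\in[0,1)$. By (1), $f_av_a'(f_a)=-4\vartheta v$. The slope of $\bar F_a$ is therefore $s_a\Phi(v)$, where $\Phi(v)=e(v)-4\vartheta v\,e'(v)$. Differentiating, with $\vartheta$ a function of $v$, gives

$$\Phi'(v)=5(1-\vartheta)\,e'(v)-\vartheta\,\frac{5\mathfrak a+3\mathfrak cv^2+14\mathfrak dv^3}{v^2}.$$

The first term is negative because $v<v^*$. The numerator of the second is positive if $\mathfrak c\ge0$. If $\mathfrak c<0$, Property 2 forces $\mathfrak d>0$. The numerator is then smallest at $v=-\mathfrak c/(7\mathfrak d)$, where it equals $5\mathfrak a+\mathfrak c^3/(49\mathfrak d^2)\ge0$.

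Thus $\Phi'\le0$. Since speed decreases with flow, the slope is non-decreasing in $f_a$. At the junction of the two parts, if there is one, the slope does not drop, because $\Phi(v_1)\ge e(v_1)$. □

The next lemma uses the standard device of tangents on a geometric grid; see Magnanti and Stratila (2012) for the concave case. Let $d$ be the total demand, which bounds every feasible arc flow.

**Lemma 5.** *Under Property 2, one can compute in polynomial time increasing, convex, piecewise-linear functions $G_a$ such that, for $0\le f_a\le d$,*

$$e(v^*)\,G_a(f_a)\le f_a\,c_a(f_a)\le e(\max\{v_a(f_a),v_2\})\,G_a(f_a).\tag{9}$$

*Moreover, $G_a(f_a)=s_af_a$ whenever $v_a(f_a)\ge v_1$.*

**Proof.** The number $\eta=\sup_{0<v\le v_1}|v\,e'(v)/e(v)|$ is finite, since the expression tends to 1 as $v\to0$. Fix a rational $\xi>0$ with $(1+\xi)^{4\eta}\le e(v_2)/e(v_1)$.

Take the grid points $p_0=0$ and $p_j=\xi(1+\xi)^{j-1}k_a$ for $j\ge1$, up to the first point beyond $d$. Let $G_a$ be $1/e(v_1)$ times the maximum of the right-hand tangents of $\bar F_a$ at these points. There are polynomially many tangents. They have positive slopes and rational coefficients of polynomial encoding length. By Lemma 4, $e(v_1)G_a\le\bar F_a$.

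If $v_a(f_a)\ge v_1$, the tangent at 0 is exact, so $G_a(f_a)=s_af_a$. Then (9) holds because $e\ge e(v^*)$ everywhere and $e\le e(v_2)$ on $[v_1,v_2]$.

Otherwise $f_ac_a(f_a)=\bar F_a(f_a)$, and the first inequality in (9) follows from $e(v^*)\le e(v_1)$. For the second, let $p_j\le f_a\le p_{j+1}$. The speeds at $p_j$ and $f_a$ differ by a factor of at most $(1+\xi)^4$, and so do the limited speeds. Hence $\bar c_a(f_a)\le(1+\xi)^{4\eta}\,\bar c_a(p_j)$. The tangent at $p_j$ has slope at least $\bar c_a(p_j)$, so

$$e(v_1)\,G_a(f_a)\ge f_a\,\bar c_a(p_j)\ge\frac{e(v_1)}{e(v_2)}\,\bar F_a(f_a).$$

This is the second inequality. □

**Theorem 2.** *Under Properties 1 and 2, SO-E can be approximated within $\rho$ in polynomial time. Unless P = NP, no smaller factor is possible, even for a single OD pair.*

**Proof.** Minimise $G(f)=\sum_aG_a(f_a)$ subject to non-negativity and flow conservation for each OD pair. This is a linear program of polynomial size. Since each $G_a$ is increasing, the flow of each OD pair in an optimal solution $f$ has no cycles, so $f$ is feasible. If $f^{\mathrm{opt}}$ minimises $C$, then (9) gives

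$$C(f)\le e(v_0)\,G(f)\le e(v_0)\,G(f^{\mathrm{opt}})\le\rho\,C(f^{\mathrm{opt}}).$$

The second statement is Theorem 1(a). □

An exact optimum of the problem with speed limit $v^*$, called SOEM-L by Tidswell et al. (2021), has the same guarantee when the limit is lifted. Indeed, lifting the limit multiplies each arc cost by a factor between 1 and $\rho$.

## 5. A single OD pair with identical arcs

We call an instance *uniform* if it has a single OD pair and all arcs have the same capacity and the free-flow speed $v_0$. Uniform instances combine the two restrictions of Theorem 1. We show that they are still hard to approximate, but that under Property 2 they admit a factor below $\rho$.

### 5.1. Hardness

We use the following result of Petrank (1994) on bounded three-dimensional matching. There are constants $b\in\mathbb N$ and $\gamma>0$ with this property: given $3n$ elements and a family of triples, with each element in at most $b$ triples, it is NP-hard to distinguish whether there are $n$ disjoint triples or at most $(1-\gamma)n$. Matching reductions are familiar from concave-cost flows (Guisewite and Pardalos, 1990). Here we cannot prescribe a demand at each element, so we use congested paths to enforce one.

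Let $F(x)=x\,c(x)$. This rational function grows like a positive multiple of $x^5$. Hence $F'\to\infty$, and $F''>0$ on some interval $[x_0,\infty)$. Choose an integer $\mu$ with $\mu c^*>\max_{[0,x_0]}F'$. Let $x_1>x_0$ satisfy $F'(x_1)=\mu c^*$, and put $x_2=x_1+x^*/3$. Define

$$\psi_0(x)=\mu\,(F(x)-c^*x),\qquad\psi_j(x)=F(x)-F(x_j)-F'(x_j)(x-x_j)\quad(j=1,2).$$

These functions are continuous and non-negative on $[0,\infty)$, and they tend to infinity. The zeros of $\psi_0$ are 0 and $x^*$. For $j=1,2$, the only zero of $\psi_j$ is $x_j$, because $F'-F'(x_j)$ is negative to the left of $x_j$ and positive to the right.

Put $\zeta=x^*/(3b+39)$. There is $\omega>0$ such that each of the three functions is at least $\omega$ at all points further than $\zeta$ from its zeros. Let $\kappa=\omega\gamma/(6b+3)$. Choose a rational $\tilde x\ge x_2$ close to $x_2$, and an integer $\ell$, such that

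$$3\psi_1(\tilde x-x^*/3)+3\psi_2(\tilde x)\le\kappa,\qquad3F(x^*/3)\le\kappa\ell.\tag{10}$$

All these numbers are constants.

The network has nodes $s$ and $t$, a node for each triple and a node for each element. It contains:

* a path of $\mu\ell$ arcs from $s$ to each triple (type 0);
* a path of $\ell$ arcs from $s$ to each element (type 1);
* a path of $\ell$ arcs from each element to $t$ (type 2);
* a single arc from each triple to each of its elements.

The paths are internally disjoint. All arcs have length 1, capacity 1 and free-flow speed $v_0$. The demand from $s$ to $t$ is $3n\tilde x$.

**Theorem 3.** *Under Property 1, there is a constant $\rho_1>1$ such that SO-E is NP-hard to approximate within $\rho_1$ on uniform instances whose graph is a DAG with unit arc lengths. In particular, SO-E is strongly NP-hard for a single OD pair and identical arcs.*

**Proof.** For a feasible flow, apply $\psi_j$ to the flow on each path of type $j$, and let $\Psi$ be the sum of all these values. The paths of types 0 and 1 together carry $3n\tilde x$, and so do the paths of type 2. Since $F'(x_1)=\mu c^*$, the emissions on the paths of the three types total $\ell(\beta_0n+\Psi)$, where

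$$\beta_0=3\sum_{j=1}^2\bigl[F(x_j)+F'(x_j)(\tilde x-x_j)\bigr]>0.$$

Suppose that there are $n$ disjoint triples. Send $x^*$ to each of them and divide it equally among its elements. Send $\tilde x-x^*/3$ along each path of type 1 and $\tilde x$ along each path of type 2. By (10), the total emissions are at most $\ell(\beta_0+2\kappa)n$.

Now suppose that at most $(1-\gamma)n$ triples are disjoint, and take any feasible flow. A path of type $j$ *deviates* if its flow is further than $\zeta$ from the zeros of $\psi_j$. Let $J$ be the number of deviating paths. An element is *regular* if neither of its own two paths deviates and no path to a triple containing it deviates. At most $3J$ elements are not regular.

Since $x_2-x_1=(b+13)\zeta$, a regular element receives between $(b+11)\zeta$ and $(b+15)\zeta$ from its triples. Call a triple *open* if its flow is within $\zeta$ of $x^*$. Any other triple containing a regular element carries at most $\zeta$. Every regular element therefore lies in an open triple.

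Call an open triple *good* if all its elements are regular. A good triple sends each of its elements at least

$$(3b+38)\zeta-2(b+15)\zeta=(b+8)\zeta.$$

Since $2(b+8)>b+15$, good triples are pairwise disjoint. An element that lies in no good triple is either not regular or shares a triple with an element that is not regular. There are at most $3J(2b+1)$ such elements, so there are at least $n-(2b+1)J$ good triples.

It follows that $J\ge\gamma n/(2b+1)$ and $\Psi\ge\omega J\ge3\kappa n$. The total emissions are thus at least $\ell(\beta_0+3\kappa)n$. Any $\rho_1$ strictly between 1 and $(\beta_0+3\kappa)/(\beta_0+2\kappa)$ has the required property. All data are polynomially bounded. □

### 5.2. An improved approximation

**Theorem 4.** *Under Properties 1 and 2, there is a constant $\rho_2<\rho$ such that uniform instances with arbitrary arc lengths can be approximated within $\rho_2$ in polynomial time.*

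**Proof.** Scale the flows so that the capacity is 1, and fix a rational $\hat x\in(0,x^*]$. If the demand satisfies $d\le\hat x$, every feasible flow has $c(f_a)\ge c(d)$ on all arcs. Sending all demand along a shortest path is then optimal.

Otherwise, let $q=d/\lceil d/\hat x\rceil\in(\hat x/2,\hat x]$, and let $f$ be the acyclic flow computed in Theorem 2. Restrict the flow on each arc to the interval $[q\lfloor f_a/q\rfloor,\,q\lceil f_a/q\rceil]$, and replace $F$ by its chord $\chi_a$ over this interval. This gives a linear minimum-cost flow problem for which $f$ is feasible. The demand and all bounds are multiples of $q$. By the integrality of network flows, we can compute an optimal solution $f'$ in which every arc flow is an endpoint of its interval. The support of $f'$ lies in that of $f$, so $f'$ is feasible for SO-E, and

$$C(f')=\sum_as_a\chi_a(f'_a)\le\sum_as_a\chi_a(f_a).$$

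We return the cheaper of $f$ and $f'$.

Let $g_1$ be the sum of $G_a(f_a)$ over arcs with $f_a\le\hat x/2$, and let $g_2$ be the sum over the other arcs. As in Theorem 2, the minimum emissions are at least $c^*(g_1+g_2)$. Put $c_1=\max\{c(\hat x/2),e(v_2)\}<c(0)$. By (9), arcs with $f_a>\hat x/2$ satisfy $s_aF(f_a)\le c_1G_a(f_a)$. Hence

$$C(f)\le c(0)\,g_1+c_1g_2.$$

If $f_a\le\hat x/2$, then $s_a\chi_a(f_a)=s_af_a\,c(q)\le c_1G_a(f_a)$. Otherwise, both endpoints of the interval are at most $3f_a$, so $\chi_a(f_a)\le M_0F(f_a)$, where

$$M_0=\sup_{x\ge\hat x/2}\ \max_{0\le x'\le3x}\frac{F(x')}{F(x)}.$$

This constant is finite, because $F$ is continuous, positive on $(0,\infty)$, and grows like a multiple of $x^5$. Therefore

$$C(f')\le c_1g_1+M_0c_1g_2.$$

Choose $\lambda\in(0,1)$ with $(1-\lambda+\lambda M_0)c_1<c(0)$, and put

$$c_2=\max\{(1-\lambda)c(0)+\lambda c_1,\ (1-\lambda+\lambda M_0)c_1\}<c(0).$$

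The returned flow costs at most $(1-\lambda)C(f)+\lambda C(f')\le c_2(g_1+g_2)$. We may take $\rho_2=c_2/c^*$. □

Thus, under Property 2, the restrictions (a) and (b) cannot be imposed together in Theorem 1 unless P = NP.

## 6. Conclusion

For the speed function (1) and every emissions function satisfying Property 1, we have strengthened the NP-hardness of SO-E to hardness of approximation within any factor below $\rho=e(v_0)/e(v^*)$. The bound holds for a single OD pair with two capacity values, and for many OD pairs with identical arcs and demands. Under Property 2, the speed-limit relaxation attains it. These are worst-case statements whose constructions involve very large constants, so they do not conflict with the good performance of heuristics on the test networks of Tidswell et al. (2021).

Three questions remain. The exact threshold for uniform instances is not determined by Theorems 3 and 4. When Property 2 fails, the lower bound still holds, but the speed-limited objective need not be convex and we have no matching algorithm. Finally, Corollary 1 concerns the best user equilibrium, and does not settle the question of Tidswell et al. (2021) about the complexity of finding an arbitrary one.
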